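# A SHORT PROOF OF HANKE'S ORDER OPTIMALITY THEOREM FOR THE REGULARIZING LEVENBERG-MARQUARDT SCHEME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Hanke's theorem that the regularizing Levenberg-Marquardt scheme is of optimal order under the strong Scherzer condition and a Hölder source condition with exponent $0<\nu\le 1/2$ and small source element. The original restriction $\tau>2$ on the discrepancy parameter is not needed: it suffices that $\rho\tau>1$, where $0<\rho<1$ is the residual reduction factor.

2020 *Mathematics subject classification.* Primary 65J15, 65J20.

*Keywords and phrases.* Levenberg-Marquardt method, nonlinear ill-posed problems, discrepancy principle, source conditions, convergence rates.

**1. Introduction.** Each step of the Levenberg-Marquardt method applies Tikhonov regularization to a linearization of the given nonlinear equation. In the version that Hanke [**2**] designed for ill-posed problems, the Tikhonov parameter is tuned so that the linearized residual is a fixed fraction $\rho$ of the current residual. The iteration ends once the residual is at most $\tau$ times the noise level.

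Rieder [**10, 11**] obtained suboptimal convergence rates for a class of methods containing this one. Optimal rates under restrictions on the Tikhonov parameters are due to Hochbruck and Hönig [**6**] and to Jin [**7**]. Hanke [**3**] then proved that the original scheme is of optimal order, assuming the strong Scherzer condition, a Hölder source condition with exponent at most $1/2$ and small source element, $\rho\tau>1$, and $\tau>2$. Jin [**8**] extended the argument to other inner regularization methods and to Hilbert scales, again for $\tau>2$.

The proofs in [**3, 8**] are the closest predecessors of ours. They bound the nonlinear perturbations by powers of $s_n$, the sum of the reciprocal Tikhonov parameters. This leads to singular convolution sums on an irregular grid, whose estimation requires an upper bound for the parameters and a distinction of cases; see [**3**, Lemma 4.3], and [**9**, Lemma 3] for a simplified treatment. The outcome is then fed into a simultaneous induction for several norms of the error.

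The aim of this note is to show that these sums can be avoided. We bound the errors by powers of the *residual* instead. The residuals decay geometrically, so the errors are summable, and this leaves enough room to estimate the convolution kernel by the trivial inequality

$$\frac{s_{j+1}-s_j}{s_n-s_j}\le\frac{s_{j+1}}{s_n},\qquad j<n.$$

What remains is an induction for one scalar sequence, in which the only series is a geometric one. No separate bound for the Tikhonov parameters is required, nor a comparison of the resolvents at different points. The condition $\tau>2$ disappears along the way.

Several ingredients are borrowed, although we prove them here. The monotonicity of the error is from [**2**]. The geometric decay of the residuals was used by Rieder [**10, 11**], together with source representations of the errors, to derive his rates; in [**8**, Remark 3.1] it serves to count the iterations. From [**3**] we take the treatment of the scheme as a perturbed linear iteration, the comparison of consecutive residuals, and the handling of the final step. The basic filter estimates for the linear iteration go back to Hanke and Groetsch [**4**].

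The theorem is stated at the end of Section 2. Section 3 deals with a single step of the scheme, and Section 4 with the resulting linear recursion. The induction follows in Section 5, and Section 6 concludes the proof.

**2. Setting and statement of the result.** Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be an operator between Hilbert spaces, and let $x^\dagger$ solve $F(x)=y$. We assume that $F$ is Fréchet differentiable in an open ball $\mathcal B\subset\mathcal D(F)$ centered at $x^\dagger$, with the normalization

$$\|T\|\le1,\qquad T=F'(x^\dagger). \tag{2.1}$$

The *strong Scherzer condition*, which originates in [**5**], is only needed relative to $x^\dagger$: for every $x\in\mathcal B$ there is a bounded linear operator $R(x)$ on $\mathcal Y$ with

$$F'(x)=R(x)T,\qquad \|R(x)-I\|\le C_R\|x-x^\dagger\|, \tag{2.2}$$

where $C_R>0$ is a constant. The data $y^\delta$ satisfy

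$$\|y^\delta-y\|\le\delta,\qquad\delta>0. \tag{2.3}$$

Starting from $x_0\in\mathcal B$, the *regularizing Levenberg-Marquardt scheme* computes

$$x_{n+1}=x_n+\big(F'(x_n)^*F'(x_n)+\alpha_nI\big)^{-1}F'(x_n)^*\big(y^\delta-F(x_n)\big), \tag{2.4}$$

where $\alpha_n>0$ is determined by

$$\|y^\delta-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|=\rho\,\|y^\delta-F(x_n)\|. \tag{2.5}$$

It stops at the index $N=N(y^\delta)$ given by the discrepancy principle,

$$\|y^\delta-F(x_N)\|\le\tau\delta<\|y^\delta-F(x_n)\|,\qquad 0\le n<N. \tag{2.6}$$

Finally, we impose the *source condition*

$$x_0-x^\dagger=(T^*T)^\nu w,\qquad w\in\mathcal X,\quad 0<\nu\le1/2. \tag{2.7}$$

**Theorem 2.1.** *Let $\tau>1$ and $1/\tau<\rho<1$. Let $F$ satisfy* (2.1) *and* (2.2), *and let $x_0\in\mathcal B$ satisfy* (2.7). *There is a number $\kappa>0$, depending only on $\tau$, $\rho$ and $\nu$, with the following property. If $C_R\|w\|\le\kappa$, then for all data satisfying* (2.3) *the scheme* (2.4)–(2.6) *is well defined, stops after finitely many steps, and yields*

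$$\|x_N-x^\dagger\|\le C\,\|w\|^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)},\qquad C=\max\Big\{\frac{4\tau}{\tau-1},\,3\tau^2\Big\}. \tag{2.8}$$

Since $\|x_0-x^\dagger\|\le\|w\|$, the requirement $x_0\in\mathcal B$ is automatic for small $\|w\|$. The case $\tau>2$ therefore gives [**3**, Theorem 2.1], including the assertion that $C$ depends on $\tau$ alone.

**3. Auxiliary results on a single step.** We write

$$A=T^*T,\qquad T_n=F'(x_n),\qquad R_n=R(x_n),\qquad \xi=y^\delta-y,$$

and denote the error, the residual, and the residual linearized at $x^\dagger$ by

$$e_n=x_n-x^\dagger,\qquad d_n=y^\delta-F(x_n),\qquad b_n=\xi-Te_n.$$

We also set

$$\varepsilon_n=C_R\|e_n\|,\qquad r_n=\|d_n\|,\qquad q=\frac{1+\rho}{2},\qquad M=\frac{2\tau}{\tau-1}.$$

If $x_n\in\mathcal B$, then $t\mapsto F(x^\dagger+te_n)-tTe_n$ has the derivative $(R(x^\dagger+te_n)-I)Te_n$ on $[0,1]$. The mean value inequality gives

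$$\|d_n-b_n\|=\|F(x_n)-y-Te_n\|\le\varepsilon_n\|Te_n\|. \tag{3.1}$$

Hence $\|Te_n\|\le\delta+r_n+\varepsilon_n\|Te_n\|$, so that

$$\|Te_n\|\le\tfrac32(r_n+\delta)\qquad\text{if }\varepsilon_n\le1/3. \tag{3.2}$$

The first lemma collects standard properties of the scheme. It does not use the source condition.

**Lemma 3.1.** *Assume* (2.2), (2.3), *$\tau>1$ and $1/\tau<\rho<1$, and let $x_0\in\mathcal B$ satisfy*

$$12\varepsilon_0\le\min\{\rho-1/\tau,\;q-\rho\}. \tag{3.3}$$

*Then the scheme is well defined, $N$ is finite, and for $0\le n<N$ we have*

$$\|Te_n\|\le3r_n,\qquad r_n\le M(\|b_n\|-\delta), \tag{3.4}$$

$$\|e_{n+1}\|\le\|e_n\|,\qquad r_n/\tau\le r_{n+1}\le q\,r_n, \tag{3.5}$$

*and, for some $z_n\in\mathcal Y$ with $\|z_n\|\le7\varepsilon_nr_n$,*

$$(A+\alpha_nI)e_{n+1}=\alpha_ne_n+T^*(\xi+z_n). \tag{3.6}$$

*Proof.* Suppose that $x_n$ has been constructed, with $\|e_n\|\le\|e_0\|$ and $r_n>\tau\delta$. By (3.2) and (3.1), $\|Te_n\|\le3r_n$ and $\|d_n-b_n\|\le3\varepsilon_nr_n$. Since $3\varepsilon_0\le(1-1/\tau)/2=1/M$, it follows that

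$$\|b_n\|-\delta\ge(1-3\varepsilon_0-1/\tau)\,r_n\ge r_n/M.$$

This proves (3.4). Moreover,

$$\|d_n+T_ne_n\|=\|\xi+(d_n-b_n)+(R_n-I)Te_n\|\le\delta+6\varepsilon_0r_n<\rho r_n. \tag{3.7}$$

The left-hand side of (2.5) equals $\|\alpha_n(T_nT_n^*+\alpha_nI)^{-1}d_n\|$. As $\alpha_n$ runs through $(0,\infty)$, it increases continuously and strictly from $\operatorname{dist}(d_n,\mathcal R(T_n))$, which is less than $\rho r_n$ by (3.7), to $r_n$. Thus (2.5) determines a unique $\alpha_n>0$.

Put $h=x_{n+1}-x_n$ and $v=d_n-T_nh$. Then (2.4) and (2.5) read $\alpha_nh=T_n^*v$ and $\|v\|=\rho r_n$. By (3.7),

$$\alpha_n\operatorname{Re}\langle e_{n+1},h\rangle=\operatorname{Re}\langle T_ne_{n+1},v\rangle=\operatorname{Re}\langle d_n+T_ne_n,v\rangle-\|v\|^2<0.$$

Therefore $\|e_n\|=\|e_{n+1}-h\|\ge\|e_{n+1}\|$, and in particular $x_{n+1}\in\mathcal B$.

Next, (2.2) gives $\|Th\|\le\frac32\|T_nh\|=\frac32\|d_n-v\|\le3r_n$, and hence $\|Te_{n+1}\|\le6r_n$. From the identity $v-b_{n+1}=(d_n-b_n)-(R_n-I)Th$ and from (3.1), respectively, we obtain

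$$\|v-b_{n+1}\|\le6\varepsilon_nr_n,\qquad\|d_{n+1}-b_{n+1}\|\le6\varepsilon_nr_n.$$

Thus $|r_{n+1}-\rho r_n|\le12\varepsilon_0r_n$, which by (3.3) completes the proof of (3.5). The element $z_n=(R_n^*-I)v+(v-b_{n+1})$ has norm at most $7\varepsilon_nr_n$, and

$$\alpha_nh=T^*R_n^*v=T^*(b_{n+1}+z_n)=T^*(\xi+z_n)-Ae_{n+1},$$

which is (3.6).

The argument can be repeated as long as $r_n>\tau\delta$. Since $r_n\le q^nr_0$, this holds for only finitely many steps. □

**4. Analysis of the error recursion.** Let

$$\mu=\nu+\frac12\le1,\qquad\theta=\frac\nu\mu=\frac{2\nu}{2\nu+1}.$$

We use the interpolation inequality

$$\|A^\nu u\|\le\|u\|^{1-\theta}\|A^\mu u\|^\theta=\|u\|^{1-\theta}\|TA^\nu u\|^\theta,\qquad u\in\mathcal X, \tag{4.1}$$

which is Hölder's inequality for the spectral measure of $A$, cf. [**1**, (2.49)]. Define

$$s_n=\sum_{j=0}^{n-1}\frac1{\alpha_j},\qquad\omega_n=\|w\|+\sum_{j=0}^{n-1}s_{j+1}^\mu\|z_j\|, \tag{4.2}$$

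so that $s_0=0$ and $\omega_0=\|w\|$. The next lemma says that the usual estimates for linear problems survive the perturbations $z_j$ if $\|w\|$ is replaced by $\omega_n$.

**Lemma 4.1.** *Let $e_0=A^\nu w$ with $0<\nu\le1/2$, let $\|\xi\|\le\delta$, and let* (3.6) *hold for $0\le n<N$ with arbitrary $\alpha_n>0$ and $z_n\in\mathcal Y$. Then, for $0\le n\le N$,*

$$s_n^\mu(\|b_n\|-\delta)\le\omega_n, \tag{4.3}$$

$$\|e_n\|\le(\omega_n+s_n^\mu\delta)^{1-\theta}\|Te_n\|^\theta. \tag{4.4}$$

*Proof.* For $n=0$, (4.3) is trivial and (4.4) is (4.1). Fix $n\ge1$, and define for $\lambda\ge0$ and $0\le j<n$

$$p_j(\lambda)=\prod_{k=j}^{n-1}\frac1{1+\lambda/\alpha_k},\qquad g_j=\frac{p_j}{\alpha_j},\qquad g=\sum_{j=0}^{n-1}g_j.$$

With $p_n=1$ we have $\lambda g_j=p_{j+1}-p_j$, and hence $\lambda g=1-p_0$. Solving (3.6) therefore gives

$$e_n=p_0(A)A^\nu w+g(A)T^*\xi+\sum_{j=0}^{n-1}g_j(A)T^*z_j, \tag{4.5}$$

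$$b_n=p_0(TT^*)\xi-Tp_0(A)A^\nu w-\sum_{j=0}^{n-1}TT^*g_j(TT^*)z_j. \tag{4.6}$$

Multiplying out the denominators shows that $p_j\le1/(1+(s_n-s_j)\lambda)$. As $\mu\le1$, this implies $\lambda^\mu p_0\le s_n^{-\mu}$ and

$$\lambda g_j\le\frac{s_{j+1}-s_j}{s_n-s_j}\le\frac{s_{j+1}}{s_n}\le\Big(\frac{s_{j+1}}{s_n}\Big)^\mu.$$

Using these bounds and $p_0\le1$ in (4.6), we find $\|b_n\|\le\delta+s_n^{-\mu}\omega_n$, which is (4.3).

Furthermore, $\lambda g_j\le\lambda g\le1$, while $g\le s_n$ and $g_j\le1/\alpha_j\le s_{j+1}$. Hence

$$\lambda^{1-\mu}g=(\lambda g)^{1-\mu}g^\mu\le s_n^\mu,\qquad\text{and likewise}\qquad\lambda^{1-\mu}g_j\le s_{j+1}^\mu.$$

By the polar decomposition, $T^*=A^{1/2}U=A^\nu A^{1-\mu}U$ with $\|U\|\le1$. So (4.5) has the form $e_n=A^\nu u$ with $\|u\|\le\omega_n+s_n^\mu\delta$, and (4.4) follows from (4.1). □

**5. The induction.** It remains to bound $\omega_n$. We choose

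$$\kappa=\min\Big\{\frac{\rho-1/\tau}{12},\ \frac{q-\rho}{12},\ \frac{1-q^\theta}{42\,\tau M^2}\Big\}. \tag{5.1}$$

If $C_R\|w\|\le\kappa$, then $\varepsilon_0\le\kappa$ by (2.1) and (2.7). Thus (3.3) holds, and both preceding lemmas apply.

**Lemma 5.1.** *Under the assumptions of Theorem* 2.1, *with $C_R\|w\|\le\kappa$ and $\kappa$ as in* (5.1), *we have*

$$\|e_n\|\le(2M\|w\|)^{1-\theta}(3r_n)^\theta,\qquad0\le n<N.$$

*Proof.* We may assume that $N\ge1$. By (3.4) and (4.3),

$$s_n^\mu r_n\le M\omega_n,\qquad n<N. \tag{5.2}$$

Since $\delta<r_n/\tau$, this gives $\omega_n+s_n^\mu\delta\le(1+M/\tau)\omega_n\le M\omega_n$. Then (4.4) and (3.4) yield

$$\|e_n\|\le(M\omega_n)^{1-\theta}(3r_n)^\theta,\qquad n<N. \tag{5.3}$$

Lemma 3.1 gives $\|z_j\|\le7\varepsilon_jr_j\le7\tau\varepsilon_jr_{j+1}$, so (5.2) also implies

$$\omega_{j+1}-\omega_j=s_{j+1}^\mu\|z_j\|\le7\tau M\varepsilon_j\,\omega_{j+1},\qquad j+1<N. \tag{5.4}$$

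Finally, $\|b_0\|-\delta\le\|Te_0\|\le\|w\|$, so that by (3.4) and (3.5),

$$r_j\le q^jr_0\le M\|w\|\,q^j,\qquad j<N. \tag{5.5}$$

In view of (5.3), it suffices to show that $\omega_n\le2\|w\|$ for $n<N$. This is true for $n=0$. Let $0<n<N$, and assume it for all $j<n$. For these $j$, (5.3) and (5.5) give

$$\varepsilon_j\le C_R\,(2M\|w\|)^{1-\theta}(3M\|w\|q^j)^\theta\le3M\kappa\,q^{\theta j}.$$

Summing (5.4) over $j<n$, and using $\omega_{j+1}\le\omega_n$ and (5.1), we obtain

$$\omega_n-\|w\|\le\frac{21\,\tau M^2\kappa}{1-q^\theta}\,\omega_n\le\frac12\,\omega_n.$$

Hence $\omega_n\le2\|w\|$. □

**6. Proof of Theorem 2.1.** Take $\kappa$ from (5.1). By Lemma 3.1 the scheme is well defined and $N$ is finite.

If $N=0$, then (3.2) gives $\|Te_0\|\le\frac32(\tau+1)\delta\le3\tau^2\delta$, and (2.8) follows from (4.1) with $u=w$.

If $N\ge1$, then $r_{N-1}\le\tau r_N\le\tau^2\delta$ by (3.5) and (2.6). The monotonicity in (3.5) and Lemma 5.1 now give

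$$\|e_N\|\le\|e_{N-1}\|\le(2M\|w\|)^{1-\theta}(3\tau^2\delta)^\theta\le\max\{2M,3\tau^2\}\,\|w\|^{1-\theta}\delta^\theta.$$

This is (2.8). □

*Remark* 6.1. If the constant may depend on $\rho$, $\nu$ and $C_R\|w\|$, then only $\|x_0-x^\dagger\|$ has to be small. Put $c=14\tau M$, and replace the hypothesis $C_R\|w\|\le\kappa$ by (3.3) together with

$$c\,\varepsilon_0\le1,\qquad\gamma:=q^\theta\exp(c\,\varepsilon_0)<1.$$

The derivation of (5.2)–(5.5) is unchanged. Since $(1-t)^{-1}\le\exp(2t)$ for $0\le t\le1/2$, (5.4) implies

$$\omega_n\le\|w\|\exp\Big(c\sum_{j<n}\varepsilon_j\Big),\qquad n<N. \tag{6.1}$$

Using $\varepsilon_j\le\varepsilon_0$ in (6.1), we deduce from (5.3) and (5.5) that $\varepsilon_n\le3MC_R\|w\|\gamma^n$ for $n<N$. A second application of (6.1) then gives $\omega_n\le K\|w\|$ with $K=\exp\big(3cMC_R\|w\|/(1-\gamma)\big)$. By (5.3) and the argument above, (2.8) holds with $KC$ in place of $C$.
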